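\documentclass[english]{llncs}
\usepackage{amssymb,amsmath}

\let\Oldendproof\endproof
\def\endproof{\qed\Oldendproof}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BLOCKS}{\textsc{Blocks}}

\title{Static Relocation with Several Depots:\\ Guarantees Independent of the Convoy Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Static Relocation Problem, $k$ drivers lead convoys of at most $L$ cars and move $N$ cars between $n$ stations. We consider non-preemptive schedules with a time horizon that is not binding. Bsaybes et al.\ proved the factors $L+1$ and $2(L+1)$, and asked whether a constant is possible when distances are asymmetric and drivers may finish at any depot. For that case we obtain the factor $O(k)$, in polynomial time when $k$ is fixed and car numbers and $L$ are written in unary. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm achieves even an exponential factor if $k$ is unbounded, or if $k=2$ and numbers are binary. In all the other cases, with any number of depots and drivers, we obtain absolute constants in time polynomial in the input length and $N/L$.
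\end{abstract}

\section{Introduction}

One-way trips leave some stations of a carsharing system with too many cars and others with too few. If cars can follow a leading vehicle, one driver can move up to $L$ of them at once. The \emph{Static Relocation Problem} asks for convoy tours of minimum total length that restore a prescribed distribution of the cars. In the version \emph{with backhaul}, drivers return to their own depots. In the version \emph{without backhaul}, they may finish at any depot.

Bsaybes, Krumke, Quilliot, Wagler and Wegener~\cite{reopt} proved that their algorithm \textsc{ReOpt} has factor $L+1$ for one depot. They extended this to several depots with backhaul, and obtained $2(L+1)$ without backhaul for symmetric distances. These bounds assume a sufficiently long time horizon and an optimal solution of an $\mathcal{NP}$-hard dial-a-ride subproblem. For asymmetric distances without backhaul, \textsc{ReOpt} has no finite factor, and they asked whether another algorithm has a constant one.

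The case of one closed tour with symmetric distances is also known as the $k$-delivery TSP. After work of Chalasani and Motwani~\cite{CM}, Anily and Bramel~\cite{AB}, and Charikar et al.~\cite{CKR}, He and Zhang~\cite{HZ} reached the factor $3.25$ when the starting point is free. We do not improve that number. For several vehicles and asymmetric distances, the closest results concern tours that carry nothing. Friggstad~\cite{Fri} showed that no approximation is possible when each vehicle has its own start and end, unless $\mathcal P=\mathcal{NP}$. For that problem, Christalla and Traub~\cite{CT} obtained the factor $O(k)$ for $k$ vehicles in time $n^{O(k)}$. In polynomial time they obtained $O(k)$ for a common start and end, and a constant for closed tours. Fernandes et al.~\cite{FLM} gave the factor $O(\log n)$ for closed tours that must keep given groups of stations together.

In this paper, we remove the dependence on $L$ from every guarantee of~\cite{reopt}, and we answer its question. The assumptions are stated in Section~\ref{sec:model}: schedules are non-preemptive, the time horizon is not binding, and running times may depend on the number of cars divided by $L$.

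Section~\ref{sec:circuits} turns cycles into closed convoy routes, using the cutting rule of He and Zhang. Section~\ref{sec:blocks} presents the algorithm \BLOCKS. It extends the dynamic program of Feige and Singh~\cite{FS} and of~\cite{CT} to convoys, which must have exactly the right loads where they cannot afford to turn back.

Section~\ref{sec:factors} contains the guarantees. \BLOCKS\ has factor $O(k)$ for $k$ drivers, in time exponential in $k$ and, for $k\ge2$, pseudo-polynomial in $L$ (Theorem~\ref{thm:blocks}). Under standard complexity assumptions, neither dependence of the running time can be made polynomial (Theorem~\ref{thm:hard}). For any number of drivers, we obtain the symmetric factors $5$ with backhaul and $10$ without (Theorem~\ref{thm:sym}), and a large absolute constant for asymmetric distances with backhaul (Theorem~\ref{thm:asym}). Section~\ref{sec:conclusion} summarizes the results.

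\section{Problem description and model}\label{sec:model}

Let $V$ be a set of $n$ stations and depots with a rational quasi metric $d$. Thus distances between distinct points are positive and satisfy the triangle inequality. Each $v\in V$ has an integer \emph{surplus} $b_v$, its initial stock minus its target stock, and $b(V)=0$. A station is \emph{overfull} if $b_v>0$ and \emph{underfull} if $b_v<0$. Let $U$ be the set of all these stations. We write $b^+$ for the positive part of $b$, so $N=b^+(V)$ cars must be moved.

The input lists $k$ drivers. Driver $j$ starts with no cars at a depot $s_j$ and must finish in a nonempty set $E_j$ of depots. With backhaul, $E_j=\{s_j\}$. Without backhaul, $E_j$ contains all depots. A \emph{tour} is such a walk together with \emph{actions}, each of which picks up cars at an overfull station or drops cars at an underfull one. The load must stay in $[0,L]$.

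\begin{problem}[Static Relocation Problem]
Find a \emph{schedule}, that is, one tour per driver such that exactly $|b_v|$ cars are picked up or dropped at each $v$, of minimum total length $\OPT$.
\end{problem}

These schedules are non-preemptive. Every stock moves monotonically to its target, so station capacities hold for any timing of the tours. All convoys finish empty. As in the analysis of~\cite{reopt}, the time horizon is assumed not to be binding.

Every schedule has at least $N/L$ actions. We therefore let $\sigma$ be the binary input length plus $N/L$, and \emph{polynomial} means polynomial in $\sigma$. In proofs we split actions into \emph{unit actions} of one car each. The algorithms store consecutive unit actions at a station by their number.

A \emph{flow} $f$ is a nonnegative weighting of arcs. Its length is $d(f)=\sum_e f_e\,d(e)$, and $\partial f(v)$ is its outflow minus its inflow at $v$. It is a \emph{circulation} if $\partial f=0$. We write $[v]$ for the unit vector of $v$. For a vector $g$ with $g(V)=0$, put
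\[
 \|g\|=\min\{d(f): \partial f=g\}.
\]
This function is subadditive and positively homogeneous. For integral $g$, it is the cost of a cheapest assignment of the positive units of $g$ to the negative units. If $g$ is supported on $K$, then
\begin{equation}\label{eq:diam}
 \|g\|\le g^+(V)\diam K,\qquad\text{where }\diam K=\max_{u,v\in K}d(u,v).
\end{equation}

\section{Convoy circuits from min-cost flows}\label{sec:circuits}

A \emph{circuit} is a closed walk with unit actions and a load in $\{0,\dots,L\}$ at every moment. The load rises by one at a pickup, falls by one at a drop, and is otherwise constant. A circuit need not visit a depot. The next lemma says that any driver can execute it, whatever the driver is carrying.

\begin{lemma}\label{lem:any}
For every circuit and every $\ell\in\{0,\dots,L\}$, the circuit has a station from which a driver with load $\ell$ can perform all its actions in one traversal, returning with load $\ell$.
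\end{lemma}

\begin{proof}
The loads on the circuit form an interval of integers in $[0,L]$. Add a constant to all loads so that this interval contains $\ell$ and still lies in $[0,L]$. Start at a moment with load $\ell$.
\end{proof}

Let $\CC$ be a family of disjoint directed cycles, each with a marked vertex. Let $b'$ be an integer vector, supported on $\CC$, that describes a subset of the required unit actions and sums to zero on each cycle. We cut the cycles modulo $L$, as in~\cite{HZ}.

Follow each cycle from its marked vertex with load $0$, performing the actions of $b'$. When a pickup raises the load to $L$, make a \emph{full cut} after it and continue with load $0$. When a drop is due at load $0$, make an \emph{empty cut} before it and continue with load $L$. The load $f_\CC$ on an arc is then the running sum of $b'$ modulo $L$, so we return with load $0$. If $w_v$ is the number of full cuts minus the number of empty cuts at $v$, then
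\begin{equation}\label{eq:w}
 Lw=b'-\partial f_\CC .
\end{equation}
In particular, the two kinds of cuts are equally many. There are at most $n+2N/L$ cuts.

The cuts divide the cycles into \emph{segments}. Compute a cheapest assignment from full cuts to empty cuts, and one from empty cuts to full cuts. We call their arcs \emph{full links} and \emph{empty links}. A full link joins a segment ending with load $L$ to one starting with load $L$. An empty link does the same at load $0$. Hence the segments and links, together with any uncut cycles, form circuits that perform exactly the actions of $b'$.

\begin{example}
Let $L=2$, and let a cycle have pickups at $u_1,u_2,u_3$ followed by drops at $v_1,v_2,v_3$, of one car each. There is a full cut after $u_2$ and an empty cut before $v_2$. One circuit serves $u_1,u_2,v_2,v_3$, and the other serves $u_3,v_1$.
\end{example}

We compare the circuits with a flow $F$ of drivers and a flow $f$ of cars. The drivers need not form closed tours, and the cars need not match $b'$.

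\begin{lemma}\label{lem:circuits}
For all flows $F,f$ with $f\le LF$, the circuits have total length at most
\[
 2d(\CC)+d(F)+\tfrac1L\|b'-\partial f\|+\tfrac1L\|\partial f-L\,\partial F-b'\| .
\]
\end{lemma}

\begin{proof}
Their length is $d(\CC)+\|w\|+\|{-w}\|$. Let $F_\CC$ be the circulation of weight one on $\CC$. By~\eqref{eq:w},
\begin{align*}
 w&=\partial(f/L)+\partial(F_\CC-f_\CC/L)+(b'-\partial f)/L,\\
 -w&=\partial(F-f/L)+\partial(f_\CC/L)+(\partial f-L\,\partial F-b')/L.
\end{align*}
The four flows $f/L$, $F_\CC-f_\CC/L$, $F-f/L$ and $f_\CC/L$ are nonnegative and sum to $F+F_\CC$. Subadditivity gives the bound.
\end{proof}

\section{The algorithm \BLOCKS}\label{sec:blocks}

The algorithm works for arbitrary sets $E_j$ and has three steps. It covers the stations by a few paths, computes routes for every block formed from intervals of these paths, and selects the best sequence of blocks.

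\subsection{First step: Compute guide paths}

We use the following result of Christalla and Traub~\cite[Lemma~2.1]{CT}. Suppose that we are given a digraph with nonnegative lengths and $k$ terminal pairs, and that some $k$ walks joining these pairs cover all vertices with total length $\Lambda$. Then one can find in polynomial time at most $2k$ disjoint paths in the metric closure that cover the non-terminals and have total length at most $51\Lambda$.

Apply this to $U$ with new terminals. Each source has arcs of length zero to $U$ and to its sink, and each sink has such arcs from $U$. The optimal tours, shortcut to $U$, give covering walks. We obtain a partition of $U$ into at most $2k$ \emph{guide paths} of total length at most $51\,\OPT$.

\subsection{Second step: Serve a block}

A \emph{state} consists of a prefix of each guide path, and of a position $p_j\in V$ and a load $\ell_j\in\{0,\dots,L\}$ for each driver. The loads must sum to the total surplus of the prefixes.

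A \emph{transition} extends the prefixes by a nonempty set $K$ of stations, its \emph{block}, and leads to a new state. A nonempty set $J$ of drivers takes part. Each $j\in J$ receives a new position $p'_j\in K$ and a new load $\ell'_j$, and the other drivers are unchanged. Put $\Delta_j=\ell'_j-\ell_j$, so that $\sum_{j\in J}\Delta_j=b(K)$. We require
\begin{equation}\label{eq:supply}
 \sum_{j\in J}\max\{\Delta_j,0\}\le b^+(K).
\end{equation}
Subtracting $\sum_j\Delta_j=b(K)$ shows that $K$ also has enough drops for the drivers with $\Delta_j<0$.

Concatenate the at most $2k$ intervals of guide paths in $K$ into a cycle $C_K$. The transition is carried out in two phases.
\begin{enumerate}
\item List the unit pickups of $K$ in the order of $C_K$. Give each driver with $\Delta_j>0$ a run of $\Delta_j$ consecutive pickups, the runs being disjoint. Likewise give each driver with $\Delta_j<0$ a run of $|\Delta_j|$ drops. Each $j\in J$ travels from $p_j$ along its run, if it has one, to $p'_j$.
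\item The remaining actions form a vector $b'$ with $b'(K)=0$. Build the circuits for $C_K$ and $b'$. One driver $j\in J$ travels once around $C_K$ from $p'_j$. On the way it executes each circuit at the station given by Lemma~\ref{lem:any} for the load $\ell'_j$.
\end{enumerate}
This serves all of $K$, keeps the loads in $[0,L]$, and reaches the new state. The \emph{cost} of the transition is the distance traveled.

\subsection{Third step: Choose the blocks}

The initial state has empty prefixes, positions $s_j$ and loads $0$. A state is final if its prefixes cover $U$, and then all its loads are $0$. At a final state we charge $\sum_j\min_{e\in E_j}d(p_j,e)$ for driving to the end depots. \BLOCKS\ computes a cheapest path from the initial state to a final state, including this charge, and concatenates the routes along it. The result is a schedule.

There are at most $(n+1)^{3k}(L+1)^{k-1}$ states, and at most $2^k$ transitions between any two of them. Each transition is evaluated in polynomial time.

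\section{Approximation factors}\label{sec:factors}

We first analyze \BLOCKS\ and show that the restrictions on its running time are needed. We then treat arbitrarily many drivers in the remaining cases.

\subsection{Asymmetric distances without backhaul}

\begin{theorem}\label{thm:blocks}
For the Static Relocation Problem with $k$ drivers, symmetric or asymmetric, with or without backhaul, \BLOCKS\ achieves the factor $728k+256$. Its running time is $n^{O(k)}(L+1)^{2k-2}\poly(\sigma)$.
\end{theorem}

Fix an optimal schedule whose tours stop only in $U$ between their depots. Following~\cite{FS,CT}, let $G$ be the multidigraph on $U$ formed by the guide paths and the moves of these tours between stops in $U$. Let $K_1,\dots,K_r$ be its strongly connected components in topological order. Every guide path and every tour meets the components in this order, and meets each in at most one contiguous stretch.

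Hence $K_1\cup\dots\cup K_i$ consists of prefixes of the guide paths. It becomes a state if we give each driver the position and load after its last stop in this set, or $s_j$ and $0$ if there is none. Consecutive states are joined by a transition with block $K_i$, where $J$ is the set of drivers that visit $K_i$. Condition~\eqref{eq:supply} holds because each optimal driver $j$ picks up at least $\max\{\Delta_j,0\}$ cars there.

For a component $K$, let $O_K$ and $Q_K$ be the lengths of the optimal moves and of the guide arcs inside $K$. Let $a_j$ be the first stop of driver $j\in J$ in $K$.

\begin{lemma}\label{lem:transition}
The transition with block $K$ costs at most
\[
 \sum_{j\in J}d(p_j,a_j)+O_K+5Q_K+14k\diam K .
\]
\end{lemma}

\begin{proof}
In the first phase, the pickup runs have total length at most $d(C_K)$, and so do the drop runs. Outside its run, driver $j$ travels at most $d(p_j,a_j)+2\diam K$.

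For the second phase, let $F$ count the optimal moves inside $K$, and let $f$ count the cars on them. Let $g_j$ be the signed vector of the actions in the run of $j$. All its entries have the sign of $\Delta_j$ or vanish, and $g_j(K)=\Delta_j$. On $K$ we have
\[
 b'=b-\sum_{j\in J} g_j,\quad
 \partial F=\sum_{j\in J}\bigl([a_j]-[p'_j]\bigr),\quad
 \partial f=b+\sum_{j\in J}\bigl(\ell_j[a_j]-\ell'_j[p'_j]\bigr).
\]
Therefore
\begin{align*}
 b'-\partial f&=\sum_{j\in J}\bigl(\ell'_j[p'_j]-\ell_j[a_j]-g_j\bigr),\\
 \partial f-L\,\partial F-b'&=\sum_{j\in J}\bigl((L-\ell'_j)[p'_j]-(L-\ell_j)[a_j]+g_j\bigr).
\end{align*}
Every summand has total zero. Its positive part is at most $\max\{\ell_j,\ell'_j\}\le L$ in the first line, and at most $\max\{L-\ell_j,L-\ell'_j\}\le L$ in the second. By~\eqref{eq:diam} and Lemma~\ref{lem:circuits}, the circuits have length at most $2d(C_K)+O_K+2k\diam K$. The trip around $C_K$ adds $d(C_K)$.

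The total is at most $\sum_jd(p_j,a_j)+O_K+5d(C_K)+4k\diam K$. Finally, $d(C_K)\le Q_K+2k\diam K$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:blocks}]
Sum Lemma~\ref{lem:transition} over the components. The terms $d(p_j,a_j)$, the terms $O_K$ and the final charge account for distinct moves of the optimal schedule, so together they are at most $\OPT$. Also $\sum_KQ_K\le51\,\OPT$. Since $K$ is strongly connected in $G$, we have $\diam K\le O_K+Q_K$, and hence $\sum_K\diam K\le52\,\OPT$. This path of states thus costs at most $(1+5\cdot51+14\cdot52k)\,\OPT$. The running time follows from the count in the third step.
\end{proof}

For one driver the running time is polynomial. For any fixed number of drivers it is polynomial in $\sigma$ and $L$. The next theorem shows that these limits cannot be avoided, even if we accept an exponential factor.

\begin{theorem}\label{thm:hard}
Fix a polynomial $P$ with nonnegative integer coefficients. Consider the asymmetric problem without backhaul, with two depots and all drivers starting at the same one. No algorithm achieves the factor $(2L)^{P(n)}$
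\begin{enumerate}
\item in polynomial time for $L=1$, unless $\mathcal P=\mathcal{NP}$;
\item in polynomial time for $k=2$, unless $\mathcal P=\mathcal{NP}$;
\item in time $\varphi(k)\poly(\sigma,L)$ with $\varphi$ computable, unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{enumerate}
\end{theorem}

All three parts use one construction. A \emph{twin} is a pair of stations with surpluses $1$ and $-1$. A \emph{group} is a twin or a single station with nonzero surplus. A \emph{layered instance} has $h$ levels of exactly $k$ groups each, and some pairs of groups in consecutive levels are declared adjacent. There are arcs of length $1$
\begin{itemize}
\item in both directions inside each twin,
\item from all stations of a group to all stations of its adjacent groups in the next level,
\item from the start depot to level $1$, and from level $h$ to the second depot.
\end{itemize}
All other arcs have length $\Lambda=k(2h+1)(2L)^{P(n)}+1$, and $d$ is the shortest path distance. A \emph{good chain} consists of one group per level, consecutive ones adjacent, such that the running sum of the group surpluses stays in $[0,L]$ and ends at $0$.

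\begin{lemma}\label{lem:layers}
If the groups can be partitioned into good chains, then $\OPT\le k(2h+1)$. Otherwise $\OPT\ge\Lambda$.
\end{lemma}

\begin{proof}
Given the chains, let each driver follow one. At a twin, a full convoy drops first and any other convoy picks up first. Each tour has at most $2h+1$ moves, all of length $1$.

Conversely, a schedule shorter than $\Lambda$ uses only arcs of length $1$, so every driver visits at most one group per level. All $k$ groups of a level need service. Each driver therefore visits exactly one group per level and serves it alone. These groups form a good chain.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
The number $\Lambda$ has polynomially many bits. By Lemma~\ref{lem:layers}, an algorithm with the stated factor decides whether a partition into good chains exists.

For part~1, take an instance of 3-Dimensional Matching~\cite{GJ} with sets $X,Y,Z$ of size $q$ and with $k$ triples, every element lying in some triple. Put $L=1$ and build three levels.
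\begin{itemize}
\item Level~1 has a station of surplus $1$ for each $x\in X$. For each $z\in Z$ that lies in $m_z$ triples, it has $m_z-1$ twins.
\item Level~2 has a twin for each triple.
\item Level~3 has a station of surplus $-1$ for each $y\in Y$, and $k-q$ twins.
\end{itemize}
Each level has $k$ groups. The twin of $(x,y,z)$ is adjacent to the stations of $x$ and $y$, to the twins of $z$, and to all twins of level~3.

In a partition into good chains, the $q$ chains that start in $X$ end in $Y$. Their triples cover $X$ and $Y$ exactly once. The other chains use exactly $m_z-1$ of the triples containing $z$, so those $q$ triples also cover $Z$ exactly once. Conversely, a perfect matching gives $q$ chains from $X$ to $Y$, and the unused triples complete the chains of the twins.

For parts~2 and~3, take positive integers $c_1,\dots,c_m$ with sum $kL$, to be packed into $k$ bins of size $L$. Level $i\le m$ has a station of surplus $c_i$ and $k-1$ twins. Level $m+1$ has $k$ stations of surplus $-L$. All groups in consecutive levels are adjacent. A partition into good chains exists exactly if a packing exists, and $N/L\le k(m+1)$. For $k=2$ and binary numbers this is Partition~\cite{GJ}. For unary numbers, Bin Packing is $\mathrm W[1]$-hard with parameter $k$~\cite{JKMS}, and adding items of size $1$ makes the sum equal to $kL$.
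\end{proof}

\subsection{Symmetric distances}

We now consider the problem with backhaul, for any number of drivers. Let $D$ be the set of depots that have a driver. By shortcutting we may assume $V=U\cup D$. A \emph{balanced cover} is a partition of $V$ into directed cycles, single vertices being allowed, such that each cycle has surplus $0$ and contains a vertex of $D$. We mark one such vertex on each cycle.

The moves and loads of an optimal schedule give flows with $f\le LF$, $\partial F=0$ and $\partial f=b$. By Lemma~\ref{lem:circuits}, the circuits built from a balanced cover $\CC$ and $b'=b$ have length at most
\begin{equation}\label{eq:closed}
 2d(\CC)+\OPT .
\end{equation}

Call a nonempty set $S\subseteq V$ \emph{deficient} if $b(S)\ne0$ or $S\cap D=\emptyset$. Every schedule with backhaul both leaves and enters every deficient set. Otherwise each tour lies inside $S$ or outside it. This forces $b(S)=0$, and a tour serving a station of $S$ has its depot in $S$.

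\begin{theorem}\label{thm:sym}
For symmetric distances and any number of depots and drivers, there is a polynomial-time algorithm with factor $5$ with backhaul, and with factor $10$ without backhaul.
\end{theorem}

\begin{lemma}\label{lem:gw}
For symmetric distances, a balanced cover of length at most $2\,\OPT$ can be found in polynomial time.
\end{lemma}

\begin{proof}
We use the method of Goemans and Williamson~\cite{GW}. Start with the empty forest and raise variables $y_S$ at unit rate on its deficient components $S$. Add an edge $e$ between two components when the $y_S$ of the sets it crosses sum to $d(e)$. Stop when no component is deficient. Then examine the edges in reverse order, and delete each one whose deletion creates no deficient component.

Fix a moment of the growth phase. Consider the edges present then, together with the later edges that survive. A disjoint union of non-deficient sets is non-deficient. Hence this forest has no deficient component, but deleting any of its later edges creates one. Contract the components of the fixed moment. Each resulting tree has at most one non-deficient leaf: if it had two, the edge at one of them could be deleted, since both sides would have surplus $0$ and a depot. So the deficient nodes have average degree at most $2$.

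Integrating over time shows that the final forest has length at most $2\sum_Sy_S$. This is at most $\OPT$, because an optimal schedule crosses each deficient set twice. Double the forest and shortcut.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sym}]
Build the circuits from the cover of Lemma~\ref{lem:gw}. By symmetry, we may take the empty links to be the full links reversed, so the links come in pairs. By~\eqref{eq:closed}, the circuits have length at most $5\,\OPT$.

We merge them at no cost, as in~\cite{HZ}. Reversing a circuit and replacing each load $\ell$ by $L-\ell$ gives a circuit with the same actions. Suppose that the two links of a pair lie in different circuits. Reverse these as needed so that both links are traversed with load $L$. The links then start at the same station with the same load, and we splice the circuits there. Repeat until every pair lies in one circuit.

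The two segments at any cut now lie in the same circuit, and hence so do all segments of a cycle. Each circuit therefore passes a marked depot with load $0$ or $L$, and different circuits get different depots. After a reversal if needed, a driver of that depot executes the circuit as a tour.

Finally, a schedule with backhaul is also allowed without backhaul. As noted in~\cite{reopt}, sending the drivers home at most doubles the length of a schedule when distances are symmetric. This gives the factor $10$.
\end{proof}

\subsection{Asymmetric distances with backhaul}

\begin{theorem}\label{thm:asym}
For asymmetric distances with backhaul and any number of depots and drivers, there is a polynomial-time algorithm with an absolute constant factor, less than $1.1\cdot10^5$.
\end{theorem}

Again the task is to find a short balanced cover. For a circulation $x$, let $x^+(S)$ be the weight leaving $S$, which equals the weight entering $S$. Let $\lambda_x(u,v)$ be the least $x^+(S)$ over the sets that separate $u$ and $v$. The relation $\lambda_x(u,v)\ge1$ partitions the vertices into \emph{classes}. The linear program
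\begin{equation}\label{eq:lp}
 \min\{d(x): x\text{ is a circulation},\ x^+(S)\ge1\text{ for all deficient }S\}
\end{equation}
has value at most $\OPT$.

\begin{lemma}\label{lem:lp}
An optimal solution $x_0$ of~\eqref{eq:lp} can be found in polynomial time, and each of its classes has surplus $0$.
\end{lemma}

\begin{proof}
Minimum cut computations separate the constraints of the sets that miss $D$. For the others, take a Gomory--Hu tree of the symmetric cut function $x^+$. Deleting its edges of value below $1$ leaves the classes. If the cut of a deleted edge has nonzero surplus, it gives a violated constraint. Otherwise each class has surplus $0$, because its complement is a disjoint union of sides of such cuts. Every $S$ with $x^+(S)<1$ is a union of classes, and then has surplus $0$ too. So the ellipsoid method applies, and the second claim follows as well.
\end{proof}

We round $x_0$ with two known results.
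\begin{description}
\item[Tours~\cite{STV,Vyg}.] Suppose that a digraph with nonnegative lengths has a circulation $x$ with $x^+(S)\ge1$ for all nonempty proper vertex sets $S$. Then a closed walk through all vertices, of length at most $15\,d(x)$, can be found in polynomial time.
\item[Splitting off~\cite{Fra,Jac}.] In an integral circulation, the units of weight entering a vertex $t$ can be paired with those leaving it so that replacing each pair $(u,t),(t,v)$ by $(u,v)$ preserves $\lambda$ among the other vertices. Here $u=v$ is allowed.
\end{description}
We apply the second result after scaling by the common denominator of $x_0$. It takes polynomial time if, for each pair of arcs in turn, we split off the largest admissible amount, found by binary search. The rounding also borrows three ideas: routing across a minimal small cut to one vertex~\cite{Lau}, chains of narrow cuts~\cite{FGS}, and completing a connected subgraph by a flow~\cite{AGM}.

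We remove vertices in rounds, keeping a circulation $x$ on the set $R$ of remaining vertices. Initially $R=V$ and $x=x_0$. Besides the original arcs there are \emph{indirect} arcs, which may be loops. An indirect arc $(u,v)$ stands for a walk $u,t,v$ through a removed vertex $t$ and has the length of that walk.

Put $\tau=1/11$. In a round, choose an inclusion-minimal nonempty set $S\subseteq R$ with $x^+(S)\le\tau$. It exists because $x^+(R)=0$, and minimum cut computations find it. Choose $t\in S$ and delete the arcs inside $S$. Move the weight of each arc that enters $S$ from a vertex $u$ to $(u,t)$, and the weight of each arc that leaves $S$ for a vertex $v$ to $(t,v)$. Split off $t$, which creates indirect arcs, and remove $S$ from $R$. Contraction does not lower $\lambda$, so the following invariants hold.
\begin{description}
\item[(I1)] $\lambda_x(u,v)\ge\lambda_{x_0}(u,v)$ for all $u,v\in R$.
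\item[(I2)] Original arcs inside $R$ keep their weights, and each vertex of $R$ keeps its total outgoing weight, loops included.
\end{description}
The next lemma shows that a round frees enough of $x$ to pay for serving $S$.

\begin{lemma}\label{lem:parts}
Let $x$ be the circulation at the start of a round. In polynomial time we can find a circulation $z$ inside $S$ and a partition of $S$ into \emph{parts} such that the round lowers $d(x)$ by at least $d(z)$, and every part $W$ satisfies:
\begin{description}
\item[(a)] $x^+(W)\le10\tau$;
\item[(b)] $z\ge x/4$ on the arcs inside $W$;
\item[(c)] for each partition of $W$ into two nonempty sets, the arcs between them, in both directions together, have $x$-weight more than $\tau$.
\end{description}
\end{lemma}

\begin{proof}
We begin with a general fact. Suppose that a flow of value $\delta$ between two vertices fits into capacities $g$. Replace each arc by two copies of half its capacity, with costs $0$ and $1$. Take a min-cost flow $y$ of value $\delta$ and optimal integral potentials $\pi$. By complementary slackness, each arc $e=(u,v)$ satisfies
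\begin{equation}\label{eq:cs}
\begin{aligned}
 y_e&\ge g_e/2&&\text{if }\pi(u)<\pi(v),\\
 y_e&\le g_e/2&&\text{if }\pi(u)=\pi(v),\\
 y_e&=0&&\text{if }\pi(u)>\pi(v).
\end{aligned}
\end{equation}
So if $y$ has net outflow $\nu$ from a \emph{threshold set} $\{\pi\le i\}$, then $0\le\nu\le\delta$, and the capacity leaving that set is at most $2\nu$.

Contract $R\setminus S$ to a vertex $s$, keeping the lengths of the arcs incident with $S$. If $S=R$, let $s$ be isolated. Put $\delta=x^+(S)$. By minimality, every nonempty proper subset $A$ of $S$ has $x^+(A)>\tau\ge\delta$. Hence an $s$--$t$ flow of value $\delta$ fits into $x$. Apply the fact to obtain $y_1$ and $\pi_1$. Now $g=x-y_1$ is itself a $t$--$s$ flow of value $\delta$. Apply the fact again, from $t$ to $s$ with capacities $g$, to obtain $y_2$ and $\pi_2$.

The flow $y_1$ saturates the arcs out of $s$, and $y_2$ saturates the arcs into $s$. Thus $z=x-y_1-y_2$ is a circulation inside $S$. By path decomposition and the triangle inequality, the weight that the round places on arcs at $t$ has length at most $d(y_1)+d(y_2)$. Splitting off keeps this length. So $d(x)$ falls by at least $d(z)$.

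Partition $S$ into cells according to the pair $(\pi_1,\pi_2)$. Inside a cell, \eqref{eq:cs} gives $z\ge g/2\ge x/4$, which is (b).

For (a), we count both directions of each cut. Since $x$ is a circulation, a threshold set of $\pi_1$ is crossed by $x$-weight at most $4\delta$. Since $g$ and $y_2$ have the same net outflows, a threshold set of $\pi_2$ is crossed by $g$-weight at most $2\nu+\nu\le3\delta$. Consider an arc of positive weight with exactly one end in a given cell. Its ends differ in $\pi_1$ or in $\pi_2$; for arcs at $s$ this follows from saturation. If they differ in $\pi_1$, it crosses one of the two threshold sets of $\pi_1$ next to the cell's value. Otherwise $x\le2g$ on the arc, and it crosses one of the two such sets of $\pi_2$. The total weight is at most $2\cdot4\delta+2\cdot2\cdot3\delta=20\delta$, and half of it leaves the cell. This is (a).

Finally, while a part $W$ has a partition into $A$ and $B$ that violates (c), split it accordingly. We have $x^+(A)+x^+(B)\le x^+(W)+\tau$, and both terms on the left exceed $\tau$. So (a) is preserved, and so is (b).
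\end{proof}

\begin{lemma}\label{lem:walks}
Let $W$ be a part, and let $c$ be the length of $x$ on the arcs inside $W$, loops included. In polynomial time we can find at most $360$ walks, with both ends in $W$ and of total length at most $1023c$, whose union is weakly connected and covers $W$. If $W\cap D=\emptyset$, the union contains a vertex removed in an earlier round.
\end{lemma}

\begin{proof}
If $|W|=1$, start with the trivial walk. Otherwise $c>0$ by (c). Add to $W$ a root, with arcs of length $M=11c/2$ to all of $W$ and arcs of length $0$ back. Take $11x$ with $R\setminus W$ contracted to the root. By (a), the root has outflow at most $10$. Raise it to $10$ along a cycle of two arcs. By the minimality of $S$, every cut now has weight at least $1$. We therefore get a closed walk of length at most
\[
 15(11c+10M)=990c=180M.
\]
Deleting the root leaves at most $180$ walks that cover $W$.

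Next ignore directions. If the arcs inside $W$ of length at most $\theta$ form $\kappa(\theta)\ge2$ components, then by (c) the longer arcs have weight at least $\kappa(\theta)\tau/2$. A minimum spanning tree of $W$ thus has length $\int_0^\infty(\kappa(\theta)-1)\,d\theta\le2c/\tau=22c$. At most $179$ of its arcs make the union of the walks weakly connected. Add each of them as a walk.

If $W\cap D=\emptyset$, then $x_0^+(W)\ge1$. By (I2), $x_0^+(W)$ is $x^+(W)$ plus the weight of the indirect arcs inside $W$. By (a), that weight is at least $1/11$. The shortest such arc has length at most $11c$, and we add its walk.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:asym}]
In each round, take the walks of Lemma~\ref{lem:walks} for all parts. By (b), their length is at most $4092\,d(z)$. Join their ends to their starts by one cheapest assignment.

To bound its cost, let $A\subseteq S$ split exactly $m$ parts. The number of ends in $A$ exceeds the number of starts by at most $360m$. By (b) and (c), and because $z$ is a circulation, $z^+(A)\ge m\tau/8=m/88$. By the max-flow min-cut theorem, a flow from the ends to the starts fits into $360\cdot88\,z$. So the assignment costs at most $31680\,d(z)$.

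Let $H$ be the union of the walks and assignments of all rounds. In $H$, every vertex has equal in-degree and out-degree. By Lemma~\ref{lem:parts},
\[
 d(H)\le(4092+31680)\,d(x_0)\le35772\,\OPT .
\]
By induction on the rounds, every part is connected in $H$ to $D$. Since $10\tau<1$, (I1) and (a) show that a class of $x_0$ lies in a single part of the first round that touches it. Each component of $H$ is therefore a union of classes, and has surplus $0$ by Lemma~\ref{lem:lp}. Shortcutting Euler tours of the components gives a balanced cover $\CC$ with $d(\CC)\le d(H)$.

Build the circuits. For each cycle, one driver from its marked depot travels around it empty. Each circuit is executed at the station given by Lemma~\ref{lem:any} for load $0$. By~\eqref{eq:closed}, the schedule has length at most $3d(\CC)+\OPT\le107317\,\OPT$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Table~\ref{tab:summary} compares our guarantees with those of~\cite{reopt}. None of the new factors depends on the convoy capacity. For asymmetric distances without backhaul, the answer to the question of~\cite{reopt} depends on the fleet. A constant factor is possible in polynomial time for one driver, and for any fixed number of drivers if $L$ is polynomially bounded. In general it is impossible unless $\mathcal P=\mathcal{NP}$.

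\begin{table}[ht]
\centering
\caption{Factors for any number of depots, with a time horizon that is not binding. The first three new factors take time $\poly(\sigma)$. The last takes time $n^{O(k)}(L+1)^{2k-2}\poly(\sigma)$.}
\label{tab:summary}
\begin{tabular}{l|c|c|c|c}
 & \multicolumn{2}{c|}{with backhaul} & \multicolumn{2}{c}{without backhaul}\\
 & symmetric & asymmetric & symmetric & asymmetric\\ \hline
\textsc{ReOpt}~\cite{reopt} & $L+1$ & $L+1$ & $2(L+1)$ & $\infty$\\
this paper & $5$ & $O(1)$ & $10$ & $728k+256$
\end{tabular}
\end{table}

The asymmetric constants are far too large to predict practical performance, and we have run no experiments. We leave open whether the factor in Theorem~\ref{thm:blocks} can be made independent of $k$, and what can be guaranteed with several depots when the time horizon is binding.

\end{document}
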